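# On the Convergence of a Multi-Objective (1+1)-EA to the Pareto Set: Dimension, Step Sizes, and Rates

Claude

*Autonomous unpublished manuscript*

Abstract—**Rudolph proved that a (1+1) evolutionary algorithm which selects by a randomly drawn objective converges to the Pareto set of two sphere functions in the plane, if the step size equals the distance to that set. Here it is determined how far this theorem extends. In the plane it holds for every pair of strongly convex $C^2$ objectives with Lipschitz gradients and distinct minimizers, if the step size is a fixed multiple of the distance and the factor is at most the inverse condition number. Convergence is then almost surely linear, with an explicit rate. In every dimension $n\ge3$ the original rule converges with probability zero on the two sphere functions. A rule that is quadratic in a gradient-based measure of the distance restores convergence for smooth strongly convex objectives in all dimensions, with mean squared distance $O(1/k)$ after $k$ steps. With gradient-based selection probabilities this holds for any number of objectives. For the two sphere functions with $n\ge3$, neither the exponent two in the rule nor the exponent of $k$ can be improved by a step size chosen before the objective is drawn.**

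Keywords—**multi-criteria optimization, evolutionary algorithms, step size rules, stochastic convergence to Pareto set**

## I. Introduction

When several objectives $f_0,\dots,f_{m-1}:\mathbb R^n\to\mathbb R$ are to be minimized, there is usually no point that is best for all of them. A point dominates another if it is at least as good in every objective and better in one. The undominated points form the Pareto set $\mathcal X^*$, and $d(x)$ will denote the distance from $x$ to it. A basic requirement for a multi-objective evolutionary algorithm (EA) is that it drives this distance to zero.

Convergence theorems are available for finite search spaces [1] and, in continuous spaces, for selection schemes that preserve efficiency [2]. Linear rates were obtained in [3] for indicator-based (1+1) algorithms on certain problem classes, by reduction to a single-objective EA. The difficulties of step size control under conflicting objectives were examined in [4]. Outside evolutionary computation, alternating stochastic gradient steps on two strongly convex objectives are known to minimize a weighted sum at rate $O(1/k)$ [5].

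The subject here is Rudolph's simplification [6] of an algorithm of Kursawe [7]. Given the parent $X_k$ and a step size $s_k\ge0$, one draws an index $J_k$ and, independently, a uniform unit vector $U_k$. Then

$$X_{k+1}=\begin{cases}X_k+s_kU_k&\text{if }f_{J_k}(X_k+s_kU_k)<f_{J_k}(X_k),\\ X_k&\text{otherwise.}\end{cases}\tag{1}$$

For $m=2$ the index is determined by a fair coin. Put $D_k=d(X_k)$. The main theorem of [6] states that $D_k\to0$ with probability one if $n=2$, $s_k=D_k$, and

$$f_0(x)=|x|^2,\qquad f_1(x)=|x-z|^2,\qquad z\ne0.\tag{2}$$

That paper asks whether the result carries over to more general convex problems, with step sizes computed from gradients. I am not aware of an earlier answer. The answer given here has three parts.

1. In the plane the theorem extends to all pairs of strongly convex $C^2$ objectives with Lipschitz gradients and distinct minimizers, for $s_k=c_0D_k$ with $c_0$ at most the inverse condition number. The parents converge to a single Pareto point at an exact linear rate. In the setting of [6], $D_k^{1/k}\to1/\sqrt2$ almost surely (Theorem 2).

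2. In every dimension, a quadratic rule computed from gradients gives almost sure convergence and $\mathsf E[D_k^2]=O(1/k)$ for strongly convex objectives with Lipschitz gradients. For $m\ge3$ the selection probabilities are computed from gradients too. Without convexity, the rule still drives the criticality measure to zero if the objectives are bounded below (Theorem 3).

3. For problem (2) with $n\ge3$, started outside $\mathcal X^*$, every rule that fixes $s_k$ before $J_k$ and $U_k$ are drawn has $\sum_kD_k^2=\infty$ almost surely. If $s_k\ge aD_k^\alpha$ with $a>0$ and $\alpha<2$, the probability of convergence is zero (Theorem 5). For general smooth strongly convex pairs with distinct minimizers, the same holds except on runs that converge to one of those minimizers (Theorem 4).

Section II describes a single step of the algorithm. Section III derives the theorems.

## II. Analytical Preliminary Study

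Throughout, $n\ge2$ and $X_0$ is deterministic. Let $\mathcal F_k$ be the history before $J_k$ and $U_k$ are drawn. A *step size rule* is any sequence of $\mathcal F_k$-measurable $s_k\ge0$. Two sets of assumptions will be used.

**(A)** Every $f_j$ is bounded below and has an $L$-Lipschitz gradient.

**(B)** In addition, $m=2$, both objectives are $\mu$-strongly convex, and their minimizers $z_0,z_1$ are distinct.

Under strong convexity put $\kappa=L/\mu$. Under (B), call $z_0,z_1$ the *extreme* Pareto points, and put $b=|z_0-z_1|$ and $G(x)=\min_j|x-z_j|$.

When one step is considered, $x$ is the parent, $y=x+sU$ the offspring, $d=d(x)$, $g_j=\nabla f_j(x)$, and $u_j=g_j/|g_j|$. The expected change of a function $V$ in this step is $\mathcal AV$. The letters $c,C$ denote positive constants that may depend on the problem and on quantities already fixed, but not on $x$ or $s$.

### A. The Acceptance Event

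Let $A_j=\{f_j(y)<f_j(x)\}$. Since $|f_j(y)-f_j(x)-s\langle g_j,U\rangle|\le Ls^2/2$, the event $A_j$ agrees with $\{\langle u_j,U\rangle<0\}$ outside the band

$$|\langle u_j,U\rangle|\le\beta_j:=\frac{Ls}{2|g_j|}.$$

For unit vectors $u,v$ and $\beta\ge0$,

$$\mathsf P\{|\langle u,U\rangle|\le\beta\}\le\beta\sqrt{n-1},\qquad \mathsf E\big[\,|\langle v,U\rangle|\,;\,|\langle u,U\rangle|\le\beta\,\big]\le\beta.\tag{3}$$

For $n=2$ the first bound says $\frac2\pi\arcsin\beta\le\beta$. For $n\ge3$ it holds because the density of a coordinate of $U$ is at most $\sqrt{(n-1)/(2\pi)}$.

For the second bound, note that the second moment of $\langle v,U\rangle$ given $\langle u,U\rangle=t$ is at most $\max\{t^2,1/(n-1)\}$. Together with the first bound this settles the case $\beta\le1/\sqrt{n-1}$. Otherwise use $\mathsf E|\langle v,U\rangle|\le1/\sqrt n$.

Finally, $\mathsf E[U;\langle u,U\rangle<0]=-b_nu$, where

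$$b_n=\frac{\Gamma(n/2)}{2\sqrt\pi\,\Gamma((n+1)/2)}\ge\frac1{3\sqrt n}.$$

### B. The Pareto Set

For a probability vector $\lambda$ put $f_\lambda=\sum_j\lambda_jf_j$. The usual measure of Pareto criticality [8], [9] is

$$\omega(x)=\min_\lambda|\nabla f_\lambda(x)|.$$

For strongly convex objectives, $\mathcal X^*$ is the compact set of minimizers of the functions $f_\lambda$. Hence

$$\mu\,d(x)\le\omega(x)\le L\,d(x).\tag{4}$$

Under (B), write $f_t=(1-t)f_0+tf_1$ and let $\gamma(t)$ be its minimizer, $0\le t\le1$. Then

$$\nabla f_t(\gamma(t'))=(t-t')(\nabla f_1-\nabla f_0)(\gamma(t')).$$

The norm of the left side lies between $\mu$ and $L$ times $|\gamma(t)-\gamma(t')|$. On $\mathcal X^*$ one has $\mu b\le|g_0|+|g_1|=|g_1-g_0|\le C$. So $\gamma$ is a bi-Lipschitz parametrization of $\mathcal X^*$. If the objectives are $C^2$, the implicit function theorem shows that $\gamma$ is $C^1$, and then $\gamma'\neq0$.

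### C. Cancellation of the Selection Pressure

Assume (B) and put $\xi=1_{A_0}+1_{A_1}-1\in\{-1,0,1\}$. Then

$$2\,\mathcal AV=\mathsf E[V(y)-V(x)]+\mathsf E[\xi\,(V(y)-V(x))].\tag{5}$$

If $\xi\ne0$, then either $U$ lies in one of the two bands, or $\langle u_0,U\rangle$ and $\langle u_1,U\rangle$ have the same sign. The latter implies $|\langle u_0,U\rangle|\le|u_0+u_1|$. Projecting $\nabla f_\lambda$ on $u_0+u_1$ gives $\omega\ge\frac12|u_0+u_1|\min_j|g_j|$. Since $|g_j|\ge\mu G(x)$, relations (3) and (4) yield

$$\mathsf P\{\xi\ne0\}\le C\,\frac{d+s}{G(x)}.\tag{6}$$

Near a non-extreme Pareto point the EA therefore behaves almost like a random walk without selection. For $s$ proportional to $d$ this walk is a lazy version of the walk on spheres [10]. Binder and Braverman [11] used potentials to show that the speed of the walk on spheres changes when the boundary has codimension two. For a curve this corresponds to $n=3$. The use of a potential in Section III-C follows their idea, but it must now also absorb the selection term in (5).

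## III. Analysis

Definition 1 ([6]): The EA converges to the Pareto set with probability one if $D_k\to0$ almost surely. □

The following standard results will be used [12], [13].

Theorem 1:

(i) Let $V_k,a_k,a_k'\ge0$ be adapted, with $\mathsf E[V_{k+1}|\mathcal F_k]\le V_k-a_k+a'_k$ and $\sum a'_k<\infty$. Then almost surely $V_k$ has a finite limit and $\sum a_k<\infty$. If all $a'_k$ vanish, then $\mathsf P\{\sup_k V_k\ge t\,|\,\mathcal F_0\}\le V_0/t$.

(ii) For $E\in\sigma(\bigcup_k\mathcal F_k)$, almost surely $\mathsf P\{E|\mathcal F_k\}\to1_E$.

(iii) Almost surely, events $E_k\in\mathcal F_k$ occur infinitely often if and only if $\sum\mathsf P\{E_{k+1}|\mathcal F_k\}=\infty$.

(iv) Averages of martingale differences with bounded second moments tend to zero almost surely. □

### A. Proportional Step Sizes in the Plane

Let $n=2$, assume (B) with $C^2$ objectives, and let $X_0\notin\mathcal X^*$. Suppose that $aD_k\le s_k\le D_k/\kappa$ for some $a>0$. The aim is to show convergence to a non-extreme Pareto point.

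Almost surely $D_k>0$ for all $k$. Indeed, $s=d$ is possible only for $\kappa=1$, and then $\mathcal X^*$ is a line segment.

*Return to a bounded set.* Fix $j$ and write $x-z_j=Rw$ with $|w|=1$. Write $|g_j|=\mu Rt$, so that $t\ge1$ and $\beta_j\le1/(2t)$. Smoothness and strong convexity give

$$\{\langle u_j,U\rangle<-\beta_j\}\subset A_j\subset\{\langle u_j,U\rangle<-\beta_j/\kappa\}.$$

The integral of $U$ over the left event is $-u_j\sqrt{1-\beta_j^2}/\pi$. The left and right events differ in probability by at most $(1-1/\kappa)/(\sqrt3\pi t)$.

Put $\zeta=\langle w,u_j\rangle$. The inequality $(\mu+L)\langle g_j,x-z_j\rangle\ge\mu LR^2+|g_j|^2$ of [14, Theorem 2.1.12] gives $\zeta\ge(\kappa+t^2)/((1+\kappa)t)$. Therefore

$$\zeta\ge\frac1t\qquad\text{and}\qquad\zeta\ge\frac{2\sqrt\kappa}{1+\kappa}\ge\frac3{\kappa+2}.$$

Since $s/R\le1/\kappa$ and $\mathsf P\{A_j\}\le1/2$,

$$\mathsf E\Big[2\langle w,U\rangle+\frac sR;A_j\Big]\le-\frac{\sqrt3\,\zeta}\pi+\frac{2(1-1/\kappa)\zeta}{\sqrt3\,\pi}+\frac1{2\kappa}\le\frac1\kappa\Big(\frac12-\frac{\sqrt3}\pi\Big)<-\frac1{20\kappa}.$$

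Thus $\mathsf E[\,|y-z_j|^2-|x-z_j|^2;A_j]\le-sd/(20\kappa)$. The increments of $|\cdot-z_0|^2$ and $|\cdot-z_1|^2$ differ by at most $2sb$, so

$$\mathcal A|\cdot-z_0|^2\le-s\Big(\frac d{20\kappa}-b\Big).$$

This is at most a negative constant when $d>40\kappa b$. By optional stopping, the set $\{d\le40\kappa b\}$ is almost surely visited infinitely often.

*Capture.* Let $S_\varepsilon=\{x:0<d(x)\le\varepsilon G(x)\}$. For small $\varepsilon$ one has $d\le C\varepsilon$ on this set, because $G\le d+\operatorname{diam}\mathcal X^*$. A nearest Pareto point $\gamma(t_0)$ to $x\in S_\varepsilon$ is not extreme, so $\nu=(x-\gamma(t_0))/d$ is normal to the curve.

A nearest Pareto point to $y$ has its parameter within $Cd$ of $t_0$. For small $\varepsilon$ this parameter window lies in $[0,1]$, and on it $\gamma$ deviates from its tangent by $o(d)$. Hence

$$d(y)/d=1+(s/d)\langle\nu,U\rangle+o(1)\tag{7}$$

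uniformly on $S_\varepsilon$ as $\varepsilon\to0$.

By strict concavity, $\mathsf E\sqrt{1+t\langle\nu,U\rangle}$ is at most a constant smaller than one for $a\le t\le1$. By (5)–(7) there are $\theta<1$ and $\varepsilon_1>0$ with

$$\mathsf E[\sqrt{D_{k+1}}\,|\,\mathcal F_k]\le\theta\sqrt{D_k}\qquad\text{if }X_k\in S_{\varepsilon_1}.$$

Fix $\varepsilon=\min\{\varepsilon_1,1-\theta^2\}/8$, and count time from a moment at which the parent lies in $S_\varepsilon$. By Theorem 1(i), with probability at least $1/2$ one has $D_k\le4\theta^{2k}D_0$ up to and including the exit time from $S_{\varepsilon_1}$.

On this event the path up to the exit time has length at most $4D_0/(1-\theta^2)\le G(X_0)/2$. So $D_k\le8\varepsilon G(X_k)$, and no exit occurs. Consequently, with probability at least $1/2$, the parents converge to a non-extreme Pareto point.

*Reaching $S_\varepsilon$.* Let $x\notin S_\varepsilon$ with $0<d(x)\le40\kappa b$, and put $r=G(x)\le C$. Choose $p=\gamma(t)$ at distance $\min\{r,b/2\}$ from the extreme point nearest to $x$. Then $|x-p|\le2r$ and $G(p)\ge cr$.

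Call a step from a parent $X$ *$\eta$-aimed* if $|U-(p-X)/|p-X||<\eta$, where $\eta\le1/(2\kappa)$. Since $Ls\le\mu|X-p|$, such a step satisfies

$$f_t(X+sU)-f_t(X)<s|X-p|\,(-\mu+L\eta+\mu/2)\le0.$$

It improves at least one objective, so it is accepted with probability at least $1/2$. It also reduces the distance to $p$ by at least $s/2$.

The path to $p$ has to avoid the extreme points. In the first step $s\ge a\varepsilon r$, so the offspring lies within $\delta r$ of a given line with probability at most $C\sqrt\delta$. Fix $\delta$ small. Then, with probability at least $c$, the first step is $1/(2\kappa)$-aimed, is accepted, and ends at a point $x'$ at distance at least $\delta r$ from both lines $pz_0$ and $pz_1$. The distance of $z_j$ from the line $px'$ is then at least $|z_j-p|\,\delta r/|x'-p|\ge2\delta'r$, with a constant $\delta'>0$.

Suppose the subsequent steps are accepted and $\eta$-aimed, with $\eta=\min\{\delta'/4,1/(2\kappa)\}$. Their total length is at most $4r$, and each increases the distance to the segment $[x',p]$ by at most $\eta s$. Hence $G\ge\delta'r$ along the path. Until $S_\varepsilon$ is reached, every step therefore has length at least $a\varepsilon\delta'r$. So $S_\varepsilon$ is reached within a bounded number of steps, with probability at least $c$.

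Let $E$ be the event of convergence to a non-extreme Pareto point. The three arguments show that almost surely $\mathsf P\{E|\mathcal F_k\}\ge c$ infinitely often. Theorem 1(ii) gives $\mathsf P\{E\}=1$.

*The rate.* Let $s_k=c_0D_k$. Recall that for $A>0$ and $|B|\le A$,

$$\frac1{2\pi}\int_0^{2\pi}\log(A+B\cos\vartheta)\,d\vartheta=\log\frac{A+\sqrt{A^2-B^2}}2.\tag{8}$$

On $E$ one has $D_k/G(X_k)\to0$. If $c_0<1$, the increments $\log(D_{k+1}/D_k)$ are bounded. By (5)–(8) their conditional means tend to $\frac12\log\frac{1+\sqrt{1-c_0^2}}2$, and Theorem 1(iv) applies.

If $c_0=1$, then $\mathcal X^*$ is a segment and (7) is exact on $S_{1/4}$. The increments multiplied by $1\{X_k\in S_{1/4}\}$ then have bounded second moments. Their selection term in (5) tends to zero by the Cauchy–Schwarz inequality, so the same conclusion holds. This proves:

Theorem 2: Let $n=2$, assume (B) with $C^2$ objectives, and let $X_0\notin\mathcal X^*$. If $aD_k\le s_k\le D_k/\kappa$ for some $a>0$, then $X_k$ converges with probability one to a non-extreme Pareto point. If $s_k=c_0D_k$ with $0<c_0\le1/\kappa$, then with probability one

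$$\lim_{k\to\infty}D_k^{1/k}=\Bigg(\frac{1+\sqrt{1-c_0^2}}2\Bigg)^{1/2}.\qquad\square$$

The theorem of [6] is contained in the case $\kappa=c_0=1$. By (4), the convergence statement also covers the gradient rule $s_k=\mu\,\omega(X_k)/L^2$. The rate concerns individual runs, so it does not conflict with the subexponential mean rate noted in [6].

### B. Quadratic Step Sizes in Arbitrary Dimension

Assume (A), with any $n,m\ge2$, and put $M(x)=\max_j|g_j|$. Consider a parent with $\omega=\omega(x)>0$. The selection probabilities $p_j=\mathsf P\{J=j\}$ are

$$p_j=\frac12\quad(m=2),\qquad p_j=\frac{\lambda^*_j|g_j|}{\sum_i\lambda^*_i|g_i|}\quad(m\ge3).\tag{9}$$

Here $\lambda^*$ is a measurably chosen minimizer in the definition of $\omega$, the weight vector of multiple-gradient descent [9].

Put $v=\sum_jp_ju_j$ and $Z=(\sum_jp_j/|g_j|)^{-1}\le M$. Then

$$\langle g_i,v\rangle\ge\frac{\omega^2}{2Z}\qquad\text{for all }i.\tag{10}$$

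For $m\ge3$ this holds because $Zv$ is the point of least norm in the convex hull of the gradients. For $m=2$, the point $Zv$ lies in that hull, so $|v|\ge\omega/Z$. Moreover $\langle u_i,v\rangle=|v|^2$ and $|g_i|\ge Z/2$, which gives (10).

Now fix any $\lambda$ and let $g=\nabla f_\lambda(x)$. Section II-A gives

$$\mathsf E[\langle g,U\rangle;A_j]\le-b_n\langle g,u_j\rangle+|g|\beta_j.$$

Averaging over $j$, and using smoothness and (10), one obtains for every $s\ge0$

$$\mathcal Af_\lambda\le-\frac{s\,\omega^2}{6\sqrt n\,Z}+\frac{Ls^2}2\Big(1+\frac{|g|}Z\Big).\tag{11}$$

The last term is at most $Ls^2M/Z$. Choose

$$s=\frac{c_0\,\omega(x)^2}{\sqrt n\,L\,M(x)},\qquad0<c_0\le\frac1{12},\tag{12}$$

with $s=0$ if $\omega(x)=0$. For problem (2) this reads $s=c_0d^2/(\sqrt n\max\{|x|,|x-z|\})$. Insertion into (11) gives

$$\mathcal Af_\lambda\le-\frac{c_0\,\omega^4}{12\,nLM^2}\qquad\text{for all }\lambda.\tag{13}$$

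*Convergence.* By Theorem 1(i), every $f_j(X_k)$ converges and $\sum_k\omega(X_k)^4/M(X_k)^2<\infty$. Since $M^2\le2L\sum_j(f_j-\inf f_j)$, the sequence $M(X_k)$ is bounded. Hence $\omega(X_k)\to0$. Also

$$\mathsf E[M(X_k)^2]\le2LF_0,\qquad F_0:=\sum_j\big(f_j(X_0)-\inf f_j\big).$$

Suppose that all objectives are strictly convex and that one has bounded sublevel sets. Then $(X_k)$ is bounded. Any accumulation point has $\omega=0$, so it is the unique minimizer of some $f_\lambda$ and is Pareto optimal. All accumulation points have the same objective values, so they coincide.

*The rate.* Under strong convexity put

$$\Phi(x)=\min_\lambda\big(f_\lambda(x)-\min f_\lambda\big).$$

This is the dual form of the merit function used in [15]. It satisfies

$$\mu d^2/2\le\Phi\le\min\{Ld^2/2,\ \omega^2/(2\mu)\}.$$

For the $\lambda$ that is optimal at $x$ one has $\mathcal A\Phi\le\mathcal Af_\lambda$. Let $a_k=\mathsf E[\Phi(X_k)]$. By (13) and the Cauchy–Schwarz inequality,

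$$a_{k+1}\le a_k-\frac{c_0\mu^2}{3nL}\,\mathsf E\Big[\frac{\Phi(X_k)^2}{M(X_k)^2}\Big]\le a_k-\frac{c_0\,a_k^2}{6n\kappa^2F_0}.$$

So $1/a_k$ increases by at least $c_0/(6n\kappa^2F_0)$ in each step.

*Step sizes without gradients.* Assume (B). For the $\lambda$ that is optimal in $\Phi$ one has $|g|^2\le2L\Phi\le\kappa\omega^2\le\kappa Z^2$. Also $Z\le2L(d+\operatorname{diam}\mathcal X^*)$. Thus (11) gives, for every $s$,

$$\mathcal A\Phi\le-\frac{c\,s\,d^2}{1+d}+\sqrt\kappa\,Ls^2.$$

On $\mathcal X^*$ the same bound follows from $\Phi\le Ld^2/2$. Let $s_k$ be deterministic with $\sum s_k=\infty$ and $\sum s_k^2<\infty$. By Theorem 1(i), $\Phi(X_k)$ converges and $\liminf D_k=0$. Hence $D_k\to0$. Altogether:

Theorem 3: Assume (A), let $n,m\ge2$, and use the selection probabilities (9).

(a) Under rule (12), with probability one all objective values converge and $\omega(X_k)\to0$.

(b) If in addition all objectives are strictly convex and one has bounded sublevel sets, then $X_k$ converges with probability one to a Pareto point.

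(c) If all objectives are $\mu$-strongly convex, then under rule (12)
$$\mathsf E[D_k^2]\le\frac{12\,n\,\kappa^2F_0}{c_0\,\mu\,k}\qquad(k\ge1).$$

(d) Under (B), every deterministic rule with $\sum s_k=\infty$ and $\sum s_k^2<\infty$ gives convergence to the Pareto set with probability one. □

### C. Arbitrary Step Sizes in Three or More Dimensions

Assume (B), $n\ge3$, and $X_0\notin\mathcal X^*$. Let the step size rule be arbitrary. Put

$$e(x,s)=d^2\cdot1\{s<d^2\log^2d\},\qquad e_k=e(X_k,s_k),$$

and consider the event

$$\mathcal E=\Big\{D_k\to0\ \text{ and }\ \sum_ke_k<\infty\Big\}.$$

The aim is to show that on $\mathcal E$ the parents converge to an extreme point.

*Long jumps.* For $\varepsilon\le1$ the set $\{d<\varepsilon\}$ is covered by $C/\varepsilon$ balls of radius $2\varepsilon$. Hence $\mathsf P\{d(y)<\varepsilon\}\le C\varepsilon^{n-2}/s^{n-1}$ for $s>0$. In particular, almost surely $D_k>0$ for all $k$.

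Fix $s_0>0$. Distinct Pareto points differ in both objective values. By compactness, Pareto points at distance at least $s_0/2$ differ in both by at least some $c_1>0$.

Let $d(x)<\varepsilon$ and $s\ge s_0$. Suppose that some possible offspring $y_0$ has $d(y_0)<\varepsilon$ and improves $f_j$. For small $\varepsilon$ it must improve $f_j$ by at least $c_1/2$. Then a cap around $y_0$ lies in $A_j$, and its probability is bounded below independently of $\varepsilon$.

So, for small $\varepsilon$, an accepted jump of length $s\ge s_0$ from $\{d<\varepsilon\}$ is at least as likely to leave this set as to stay in it. By Theorem 1(iii), almost surely

$$D_k\to0\quad\Longrightarrow\quad|X_{k+1}-X_k|\to0.\tag{14}$$

*A stopping argument.* Say that a function $V\ge0$ is *controlled* on a ball $B$ if there are $\varepsilon,C_1>0$ such that

$$\mathcal AV\le C_1e(x,s)\qquad\text{whenever }x\in B,\ V(x)<\infty,\ 0<d<\varepsilon,\ s<\varepsilon.$$

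Let $\mathcal E_j$ be the part of $\mathcal E$ on which $C_1\sum_{k\ge j}e_k\le1$, and on which $D_k<\varepsilon$ and $|X_{k+1}-X_k|<\varepsilon$ for all $k\ge j$. By (14) these events exhaust $\mathcal E$ up to a null set.

Start at a time $i\ge j$ with $X_i\in B$ and $V(X_i)<\infty$. Stop at the first time $k\ge i$ at which one of the following holds:

- $X_k\notin B$ or $D_k\ge\varepsilon$;
- $C_1\sum_{l=i}^ke_l>1$;
- $k>i$ and $|X_k-X_{k-1}|\ge\varepsilon$, in which case $V(X_k)$ is replaced by zero.

Then the stopped process

$$V(X_k)+1-C_1\sum_{i\le l<k}e_l\tag{15}$$

is a nonnegative supermartingale. For $s_k<\varepsilon$ this follows from the definition of control. For $s_k\ge\varepsilon$ the first term either stays unchanged or drops to zero.

On $\mathcal E_j$ the process can be stopped only by leaving $B$. Since (15) has a finite limit, one obtains:

$(*)$ On $\mathcal E$ it is almost surely impossible that $X_k\in B$ and $V(X_k)<\infty$ for all large $k$ while $V(X_k)\to\infty$.

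*A potential of the Pareto set.* Let $\ell(r)=\log(T/r)$, with $T$ so large that $\ell\ge4$ for $r\le\operatorname{diam}\mathcal X^*+2$. For $d(x)\le2$ define

$$h(x)=\int_0^1\chi(|x-\gamma(t)|)\,dt,\qquad\chi(r)=\frac1{r\,\ell(r)}.$$

If $\gamma(t_0)$ is nearest to $x$, then $|x-\gamma(t)|$ is comparable to $d+|t-t_0|$. Hence $h\to\infty$ as $d\to0$. Put $\sigma=d+s$ and $q=s/(\sigma\ell(\sigma))$. For small $\sigma$ the following estimates hold:

$$H:=h(x)-\mathsf E[h(y)]\ge cq^2,\tag{16}$$

$$\mathsf E[h(y)^{3/2}]^{2/3}\le C\ell(\sigma),\tag{17}$$

$$|h(y)-h(x)|\le Cq\quad\text{if }s\le d/2.\tag{18}$$

To prove (16), note that $-1/(r^2\ell)\le\chi'\le0$. The Laplacian of the kernel in $\mathbb R^n$ is therefore

$$\frac{(r\chi)''}r+(n-3)\frac{\chi'}r\le-\frac1{2r^3\ell(r)^2}.$$

The kernel is thus superharmonic, also across its pole, and every $t$ contributes a nonnegative amount to $H$. The parameters with $|x-\gamma(t)|\le2\sigma$ have measure at least $c\sigma$. For each of them the distributional Laplacian is at most $-c/(\sigma^3\ell(\sigma)^2)$ on the ball of radius $s$ around $x$. Each therefore contributes at least $cs^2/(\sigma^3\ell(\sigma)^2)$, which gives (16).

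For (17) use $\mathsf E|w+sU|^{-3/2}\le C(|w|+s)^{-3/2}$. This is clear for $|w|\ge2s$, and otherwise follows by scaling because $3/2<n-1$. Now apply $\chi\le1/r$ and Minkowski's inequality.

For (18), split the integral of $|\chi'|$ at $|t-t_0|=\sqrt d$. This gives $|\nabla h|\le C/(d\,\ell(d))$.

*Two controlled functions.* Fix a non-extreme $x^*\in\mathcal X^*$. Let $B$ be the open ball around it with radius $r_0=G(x^*)/2$. On $B$, (6) gives $\mathsf P\{\xi\ne0\}\le C\sigma$. Put $F(h)=h/(1+h)$ and

$$V=F(h)+6\,|\cdot-x^*|^2/r_0^2.$$

It will be shown that both $h$ and $V$ are controlled on $B$. By (5), the quadratic term of $V$ has drift at most $C\sigma s$.

Let $s\le d/2$. Then (5), (16) and (18) give $\mathcal Ah\le q(Cd-cq)$. By concavity, $\mathcal AF(h)\le F'(h(x))\,\mathcal Ah$. Here $c/\ell(d)^2\le F'(h(x))\le1$, by (17) with $s=0$. For small $d$,

$$C\sigma s\le Cd^2\ell(d)\,q\le F'(h(x))\,dq.$$

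So both drifts are at most $\theta q(Cd-cq)$ for some $\theta\in(0,1]$. This is always at most $Cd^2$. If $s\ge d^2\log^2d$, then $q\ge cd|\log d|$ and the bound is nonpositive for small $d$.

Let $s>d/2$ and write $\ell=\ell(\sigma)$, so that $H\ge c/\ell^2$. In the selection term of (5), write $h(y)-h(x)=(h(y)-\mathsf E[h(y)])-H$. Hölder's inequality and (17) give

$$2\,\mathcal Ah\le-(1-C\sigma)H+C\sigma^{1/3}\ell.$$

Jensen's inequality, $0\le F\le1$, and $\mathsf E[h(y)]\le C\ell$ give

$$2\,\mathcal AV\le F(\mathsf E[h(y)])-F(\mathsf E[h(y)]+H)+C\sigma\le-c/\ell^4+C\sigma.$$

Both right sides are negative for small $\sigma$. So $h$ and $V$ are controlled.

*Exclusion of non-extreme accumulation points.* By $(*)$ applied to $h$, on $\mathcal E$ the parents cannot remain in $B$ forever. Now use (15) for $V$. If $|X_i-x^*|<r_0/\sqrt6$, the process (15) starts at a value at most $3$. On $\mathcal E_j$ it reaches at least $6$ when $B$ is left. Hence $\mathsf P\{\mathcal E_j|\mathcal F_i\}\le1/2$ at every such time $i\ge j$.

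By Theorem 1(ii) there are only finitely many such times on $\mathcal E_j$, and therefore on $\mathcal E$. Countably many of these smaller balls cover the non-extreme Pareto points. So on $\mathcal E$ only $z_0$ and $z_1$ can be accumulation points, and by (14) only one of them is. This establishes:

Theorem 4: Assume (B), $n\ge3$, and $X_0\notin\mathcal X^*$. For every step size rule the following holds with probability one. If $D_k\to0$, then either $X_k$ converges to $z_0$ or $z_1$, or

$$\sum_kD_k^2\cdot1\{s_k<D_k^2\log^2D_k\}=\infty.\qquad\square$$

### D. The Extreme Points of the Test Problem

For problem (2) with $n\ge3$, the first alternative can be removed. By symmetry it suffices to exclude $X_k\to0$ on $\mathcal E$. Estimate (6) is of no use there, and another function is needed.

Let $\mathbf e$ be the first coordinate vector and $z=b\,\mathbf e$. Write $y=(y_1,y_\perp)$, and likewise $x=(x_1,x_\perp)$ and $U=(U_1,U_\perp)$. Put

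$$W(y)=|y|+y_1,\qquad\varphi=\log W.$$

The function $W$ vanishes exactly on the half-axis $N=\{y_\perp=0,\ y_1\le0\}$. Near the origin $A_1$ is almost $\{U_1>0\}$. The key inequality is that, for all $x\notin N$ and $s>0$,

$$\mathsf E[\varphi(y)-\varphi(x);A_0]+\mathsf E[\varphi(y)-\varphi(x);U_1>0]\ge0.\tag{19}$$

By scaling assume $|x|=1$. It will be shown that each term is smallest at $x=\mathbf e$, and that the sum is nonnegative there. At $x=\mathbf e$ the increment of $\varphi$ equals $g(U_1)$, where

$$g(t)=\log\frac{\sqrt{1+2st+s^2}+1+st}2.$$

*The first term.* Condition on $t=\langle x,U\rangle$, and note that $A_0=\{t<-s/2\}$. Write $x_1=\cos\theta$ and $y=R(x\cos\alpha+w\sin\alpha)$, where $w$ is a uniform unit vector orthogonal to $x$. Then

$$W(y)=R\,(1+\cos\alpha\cos\theta+\tau\sin\alpha\sin\theta\cos\vartheta),$$

with $\vartheta$ uniform and independent of $\tau\in[0,1]$. By (8), the mean of $\log W(y)$ over $\vartheta$ is smallest for $\tau=1$. Since

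$$(1+\cos\alpha\cos\theta)^2-\sin^2\alpha\sin^2\theta=(\cos\alpha+\cos\theta)^2,$$

this mean is at least $\log\big(R(1+\cos\alpha)(1+\cos\theta)/2\big)=g(t)+\varphi(x)$. So the first term is at least $\mathsf E[g(U_1);U_1<-s/2]$.

*The second term.* For $\eta>0$ let $R=\sqrt{|y|^2+\eta^2}$ and $\varphi_\eta=\log(R+y_1)$. Differentiation gives

$$\partial_1\varphi_\eta=\frac1R,\qquad\Delta\varphi_\eta=\frac{n-3}{R(R+y_1)}+\frac{\eta^2}{R^3(R+y_1)}+\frac{\eta^2}{R^2(R+y_1)^2}.$$

Regard these as functions of $Q=|y|^2$ and $y_1$, on $Q\ge y_1^2$. Both are nonincreasing in each variable. Both are convex in $Q$, since $1/R$ and $1/(R+y_1)$ are positive, decreasing and convex in $Q$.

By the divergence theorem, the $s$-derivative of $\mathsf E[\varphi_\eta(x+sU);U_1>0]$ equals a positive factor depending only on $s$ and $n$, times

$$\int_{|v|<s,\ v_1>0}\Delta\varphi_\eta(x+v)\,dv+\int_{|v|<s,\ v_1=0}\partial_1\varphi_\eta(x+v)\,dv_\perp.$$

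Pair $(v_1,v_\perp)$ with $(v_1,-v_\perp)$. Both points have $y_1=x_1+v_1\le1+v_1$. The average of their values of $Q$ is $1+2x_1v_1+|v|^2\le|\mathbf e+v|^2$. By convexity and monotonicity, both integrals are at least their values at $x=\mathbf e$. Integrate in $s$ and let $\eta\downarrow0$. The second term is thus at least $\mathsf E[g(U_1);U_1>0]$.

*The sum at $x=\mathbf e$.* The function $g$ is concave, and nonnegative on $[0,1]$. This settles the case $s\ge2$, in which $A_0$ is empty.

For $s<2$ put $\tilde g(t)=g(t)+g(-t)1\{t>s/2\}$ on $[0,1]$. Since $g(t)+g(-t)$ is nonincreasing, $\tilde g$ changes sign at most once, from positive to negative. The density of $U_1$ is nonincreasing on $[0,1]$. So it suffices to show that

$$\int_0^1\tilde g=\int_{-1}^1g-\int_{-s/2}^0g\ge0.$$

The first integral on the right is nonnegative, because for $n=3$ the function $\varphi$ is subharmonic and $U_1$ is uniform. By concavity the second is at most $(s/2)\,g(-s/4)$. This is nonpositive, since $\sqrt{1+s^2/2}\le1+s^2/4$. Inequality (19) is proved.

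*A controlled function at the origin.* Put $\psi=-\varphi$ and $V=\log\psi$. On $\{|x|\le1/6\}$ one has $V\ge0$, and $V\to\infty$ at the origin. It will be shown that $V$ is controlled on a sufficiently small ball around the origin.

Let $r=|x|$ and $\varrho=|x_\perp|\le d$. Let $\Lambda$ be the distance from $x$ to $N$. It equals $r$ for $x_1\ge0$ and $\varrho$ otherwise. At every point $x\ne0$,

$$\Lambda^2/(2r)\le W\le2\Lambda^2/r.\tag{20}$$

In particular $\psi=\psi(x)\le2\log(1/\Lambda)$.

Since $A_1=\{2(b-x_1)U_1>2\langle x_\perp,U_\perp\rangle+s\}$, the symmetric difference $S$ of $A_1$ and $\{U_1>0\}$ lies in $\{|U_1|\le C(\varrho+s)\}$. So $\mathsf P\{S\}\le C(\varrho+s)$.

Put $Y=\psi(y)-\psi(x)$ and $\zeta=\log(1+s/(2\Lambda))$. The event $\{U_1\ge1/2,\ \langle x_\perp,U_\perp\rangle\ge\varrho/2\}$ has probability at least $c$, and lies in $A_1$ for small $r$ and $s$. On it, convexity of $W$ gives

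$$\frac{W(y)}{W(x)}\ge1+\frac s2\Big(\frac1r+\frac\varrho{rW(x)}\Big)\ge1+\frac s{2\Lambda},$$

where $rW(x)\le\varrho^2$ was used for $x_1<0$. Thus $Y\le-\zeta$ on this event.

Now $\psi\log(1+Y/\psi)$ is always at most $Y$, and at most $Y-Y^2/(2\psi)$ for $Y<0$. Together with (19) this yields

$$2\psi\,\mathcal AV\le\mathsf E[\,|Y|;S]-c\,\zeta^2/\psi.\tag{21}$$

Let $s\le\Lambda/2$. On the segment from $x$ to $y$ one has $|\partial_1\varphi|\le2/\Lambda$, and by (20) also $|\nabla_\perp\varphi|\le8(\varrho+s)/\Lambda^2$. So $|Y|\le Cs(\varrho+s)/\Lambda^2$ on $S$. Since $s\psi\le\Lambda\log(1/\Lambda)$ is small, (21) gives

$$2\psi\,\mathcal AV\le\frac s{\Lambda^2}\Big(C\varrho^2+Cs^2-\frac{cs}\psi\Big)\le\frac s{\Lambda^2}\Big(C\varrho^2-\frac{cs}{2\psi}\Big).$$

Maximizing over $s$ gives $\mathcal AV\le C\varrho^4/\Lambda^2\le Cd^2$. Moreover $\varrho^2\psi\le2d^2|\log d|$, because $\varrho\le\min\{\Lambda,d\}$. So the drift is nonpositive if $s\ge d^2\log^2d$ and $d$ is small.

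Let $s>\Lambda/2$. One has $W(y)\le W(x)+s|\nabla W(x)|+s^2/(2r)$ and $|\nabla W|^2=2W/r$. With (20) this gives $W(y)/W(x)\le(1+s/\Lambda)^2$. In the other direction, $W(y)\ge|y_\perp|^2/(2|y|)$ and $|y|\le3rs/\Lambda$. Therefore

$$-2\log(1+s/\Lambda)\le Y\le\log24+2\log(s/|y_\perp|).$$

The coordinates of $U$ have bounded densities, so $\mathsf P\{|y_\perp|\le ts\}\le Ct$. As $\zeta\ge\log(5/4)$, it follows that $\mathsf E[Y^2]\le C\zeta^2$. Also $\mathsf P\{S\}\le Cs$ and

$$\psi\le2\log(1/s)+2\log(s/\Lambda)\le C\zeta\log(1/s).$$

By (21) and the Cauchy–Schwarz inequality, for small $s$,

$$2\psi\,\mathcal AV\le\zeta\Big(C\sqrt s-\frac c{\log(1/s)}\Big)\le0.$$

So $V$ is controlled. After the first accepted step the parents almost surely avoid $N$, so $V(X_k)$ is finite whenever $X_k$ is near the origin. Now $(*)$ excludes $X_k\to0$ on $\mathcal E$. With Theorem 4 this gives $\mathsf P\{\mathcal E\}=0$. The event $\{\sum D_k^2<\infty\}$ is contained in $\mathcal E$, and so is $\{D_k\to0\}$ under the hypothesis of (b) below. Hence:

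Theorem 5: Consider problem (2) with $n\ge3$ and $X_0\notin\mathcal X^*$.

(a) For every step size rule, $\sum_kD_k^2=\infty$ with probability one. In particular, no rule achieves $\mathsf E[D_k^2]=O\big(k^{-1}(\log k)^{-1-\delta}\big)$ for any $\delta>0$.

(b) If $s_k\ge D_k^2\log^2D_k$ whenever $D_k$ is below some fixed positive threshold, then $\mathsf P\{D_k\to0\}=0$. This applies to $s_k=aD_k^\alpha$ for all $a>0$ and $\alpha<2$, and so to the rule $s_k=D_k$ of [6]. □

## IV. Conclusions

The success of step sizes proportional to the distance depends on the dimension. Near the Pareto set the two selection pressures almost cancel, and the parent moves nearly like a random walk. In the plane this walk is captured by the Pareto curve at a linear rate that depends only on the factor $c_0$. From dimension three on it is not captured at any non-extreme point. On the test problem the step size must then be about quadratic in the distance, or smaller, for the remaining selection pressure to prevail. Rule (12) does this, and its mean squared distance has the best possible exponent of $k$ on that problem.

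The lower bounds require that the step size be chosen before the objective. A rule that knows $J_k$ can switch one objective off and so becomes a single-objective method.

Three questions are left open:

- Can the extreme points attract the process for objectives other than (2)?
- Does Theorem 3 hold with uniform selection probabilities for $m\ge3$?
- Can the quadratic rule be realized by self-adaptation, using comparisons only?
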